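# The Cube-Root Law for Single Index Bandits: Minimax Regret with Unknown Increasing Reward Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

In a single index bandit, the learner picks one of $K$ i.i.d. arms per round and earns an unknown function of a linear index. For increasing functions and $s$-sparse indices, Kang et al. (2026) obtained regret $\tilde O((sT)^{2/3})$ with their explore-then-commit algorithm STOR and $\tilde O(sK^{3/2}\sqrt T)$ with ESTOR, treating the average slope of the reward function as a constant. We determine how far these bounds can be improved. If the score of the arm density has second moments at most $M$ and the average slope is at least $\mu$, the minimax regret is, up to logarithmic factors,
$$\min\Big\{\big(M^2s^4KT/\mu^2\big)^{1/3},\ \big(Ms^2T^2/\mu^2\big)^{1/3}\Big\}.$$
This holds when $K,s\gtrsim\log T$, $T\ge(Ms^2/\mu)^4$, and $M$ and $1/\mu$ exceed absolute constants. With few arms the regret grows like $T^{1/3}$, well below $\sqrt T$. With many arms STOR is already optimal. The factor $K^{3/2}$ in the ESTOR bound can be lowered to $K^{1/6}$ and no further.

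## 1 Introduction

Generalized linear bandits model a reward as a known function of a linear score, and a wrong choice of that function can ruin their guarantees. Kang et al. (2026) therefore proposed the single index bandit (SIB), in which the function is unknown. When the arms come from a known smooth density, Stein's identity recovers the parameter multiplied by $\mu_*$, the average slope of the reward function. For increasing functions this is enough to rank the arms. Their algorithm STOR explores once and commits, with regret $\tilde O((sT)^{2/3})$. Their algorithm ESTOR re-estimates from greedy data, with regret $\tilde O(sK^{3/2}\sqrt T)$.

The first rate has been regarded as an artifact of committing early, and the second as optimal in $T$ (Kang et al., 2026; Dey et al., 2026). The available lower bounds do not justify either view. The upper bounds normalize the parameter and count $1/\mu_*$ as a constant. The $\sqrt T$ lower bounds, including the recent one of Liu et al. (2026), range over classes in which the normalized signal can be arbitrarily weak. They also leave open whether any polynomial growth in $K$ is needed.

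We find the minimax regret with the signal held fixed. The answer comes from a second consequence of the assumption behind Stein's method: bounded score moments limit how many arms can compete for first place. Our contributions are as follows.

- We prove a lower bound of order $(s^4KT)^{1/3}$ for $K$ between about $\log T$ and $\sqrt T/s^4$. It already holds in dimension two.
- We extend it to all larger $K$ when $s\gtrsim\log T$. It saturates at $(sT)^{2/3}$, so STOR is optimal in both $s$ and $T$ once $K\gtrsim T/s^2$.
- We give an algorithm, RSTOR, that matches these bounds in $s,K,T,M$ and $\mu$ simultaneously. It needs only finite noise variance. It is not computationally efficient.

Appendix A discusses earlier work and the ideas we borrow.

## 2 Preliminaries

In round $t\in[T]$ the learner sees $K\ge3$ fresh arms $x_{t,1},\dots,x_{t,K}\in\mathbb R^d$, drawn i.i.d. from a distribution $\mathcal D$ with density $p$. It plays one of them, $x_t$, and observes $y_t=f(x_t^\top\theta_*)+\eta_t$. The noise is i.i.d., independent of the arms, and has mean zero and variance at most one. The regret is
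$$R_T=\sum_{t=1}^T\Big[\max_a f(x_{t,a}^\top\theta_*)-f(x_t^\top\theta_*)\Big].$$

**Definition 2.1.** The score of $p$ is $S=-\nabla p/p$ on $\{p>0\}$.

**Assumption 2.2.** The density $p$ is $C^1$ on $\mathbb R^d$ and vanishes outside $[-1,1]^d$. For $X\sim\mathcal D$ and every $j$, $\mathbb E S_j(X)^2\le M$.

**Assumption 2.3.** The parameter has $\|\theta_*\|_1=1$ and at most $s\le d$ nonzero entries. The function $f$ is $C^1$, with $|f|\le1$ and $0\le f'\le1$ on $[-1,1]$. Its average slope satisfies $\mu_*:=\mathbb Ef'(X^\top\theta_*)\ge\mu$.

These are the assumptions of Kang et al. (2026) with the boundedness constants set to one. The floor $\mu$ makes explicit the constant in their Remark D.2. The dense case is $s=d$. Their additional Assumption 3.3 holds automatically (see the note after Lemma D.1).

Let $R_T^*$ be the infimum over learners of the supremum of $\mathbb ER_T$ over these instances. The learner knows $p,s,M,\mu$ and $T$. We take $M\ge1$, $0<\mu\le1$ and $T\ge2$, and set
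$$\kappa=Ms^2,\qquad \mathcal R=\Big(\frac{\kappa\,T\min\{\kappa K,\,T\}}{\mu^2}\Big)^{1/3}.$$
The symbols $\gtrsim$ and $O$ hide absolute constants, while $\tilde O$ and $\tilde\Theta$ also hide fixed powers of $\log(dKMT)$. The lower bounds assume
$$M\ge2^{18},\qquad \mu\le\tfrac14,\qquad \log T\ge8,\qquad K\ge2\log T.\tag{1}$$
We have not optimized these constants.

## 3 Methods

We first describe one family of hard instances and derive two lower bounds from it. We then present the matching algorithm.

### 3.1 Hard Single Index Instances

Let $\varphi(g)=\cos^2(\pi g/2)$ on $[-1,1]$. This is a $C^1$ density with Fisher information $\pi^2$. For $2\le k\le s$ put $r=k-1$ and
$$\alpha_k=\frac{2\pi}{\sqrt M\,\lfloor s/k\rfloor}\le\min\Big\{\frac1{64},\frac{4\pi k}{\sqrt\kappa}\Big\}.$$
Choose $\alpha\in[\alpha_k,1/64]$, $q\in(0,1/2]$, $\epsilon\in(0,1/4]$ and a set of *types* $\mathcal V\subset\{\pm1\}^r$. Let $(G_0,G')\in\mathbb R\times\mathbb R^r$ have i.i.d. coordinates with density $\varphi$, and let $V$ be an independent uniform type. An arm is
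$$\xi=(\xi_0,\xi')=\begin{cases}\big(-\tfrac14+\alpha G_0,\ \alpha G'\big)&\text{with probability }1-q\quad(\textit{bulk}),\\[2pt] \big(\tfrac14+\alpha\sqrt q\,G_0,\ \tfrac14V+\alpha G'\big)&\text{with probability }q\quad(\textit{top}).\end{cases}$$
The top cluster is thin in the first coordinate. Its small mass keeps the Fisher information bounded.

For $v\in\mathcal V\cup\{0\}$, instance $v$ has $N(0,1)$ noise and mean reward $F(z_v(\xi))$, where
$$z_v(\xi)=\xi_0+\epsilon\,v^\top\xi'/r.$$
Bulk arms have $z_v\le-1/8$ and top arms have $z_v\ge1/8$. The function $F$ is $C^1$, with $F(0)=0$, $0\le F'\le1/2$, and
$$F'=2\mu\ \text{ on }(-\infty,-\tfrac18],\qquad F'=\tfrac12\ \text{ on }[-\tfrac1{16},\tfrac1{16}].$$
Each proof specifies $F$ on $[1/8,\infty)$. Lemma B.1 embeds these instances in $\mathbb R^d$ so that Assumptions 2.2 and 2.3 hold.

The bulk supplies the average slope. However, learning $v$ from the bulk takes about $(\mu\alpha\epsilon)^{-2}$ pulls, each with constant regret.

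### 3.2 Warm-up: Simple Lower Bound with Two Types

**Theorem 3.1.** *Under (1), for every $d\ge s\ge2$,*
$$R_T^*\gtrsim\min\{\mathcal R,\sqrt T\}/\log^2T.$$

**Proof sketch of Theorem 3.1.** Take $q=(\log T)/K$, so that almost every round offers a top arm. The top cluster has width $\omega=\alpha\sqrt q$. Give $F$ a slope of order $1/(\epsilon\sqrt T)$ there, which is too small to reveal $v$. In a fraction $\epsilon/\omega$ of the rounds, the order of the two leading arms depends on $v$. The learner therefore pays either $(\mu\alpha\epsilon)^{-2}$ or $\sqrt T\epsilon/\omega$, and we balance the two. Appendix B has the details.

### 3.3 Improved Lower Bound with Many Types

**Theorem 3.2.** *Under (1), for every $d\ge s\ge9\log T$,*
$$R_T^*\gtrsim\min\{\mathcal R,\sqrt{KT},T\}/\log^2T.$$

**Proof sketch of Theorem 3.2.** For large $K$, a top cluster of width about $\epsilon$ can hold $N\approx K\epsilon^2/\alpha^2$ arms per round. We use $N$ nearly orthogonal types and let $F$ reward only type $v$. The learner must either pay for the bulk or solve an $N$-armed bandit, which costs $\sqrt{NT}$. The bound on $F'$ caps the latter cost at $\epsilon T$, and this cap produces the $T^{2/3}$ regime. See Appendix C.

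Both theorems hold even if the learner is told $F$.

### 3.4 Matching Algorithm Agnostic to Increasing Reward Functions

A *ranking* is a fixed priority order on $\mathbb R^d$, and it plays the offered arm that comes first. Re-ranking STOR (RSTOR) explores as STOR does and then repeatedly improves a ranking $h$. The classes $\Pi_0(h),\dots,\Pi_{J_0}(h)$ of candidate improvements are defined in Appendix D.1.

> **Algorithm 1: RSTOR** (stop at round $T$)
>
> 1. Set $n=\lceil\max\{\mathcal R,\,400^2\kappa\mu^{-2}\log(2dT)\}\rceil$ and $\epsilon=200\sqrt{\kappa\log(2dT)/(\mu^2n)}$.
> 2. Play uniformly for $n$ rounds and compute the sparse Stein estimator $\hat\theta$ of Kang et al. (2026). Let $\theta_0$ be an $s$-sparse unit vector nearest to $\hat\theta/\|\hat\theta\|_1$, both in the $\ell_1$ sense (arbitrary if $\hat\theta=0$).
> 3. Let $h$ rank by decreasing $x^\top\theta_0$. If $\kappa K>T$, play $h$ in all remaining rounds.
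> 4. Otherwise, for $m=1,2,4,\dots$, repeat the following $6(J_0+1)$ times:
>    - Draw $j$ uniformly from $\{0,\dots,J_0\}$.
>    - Run elimination on $\Pi_j(h)$ for $m$ rounds (Lemma D.3).
>    - Convert its output to a ranking (Lemma D.4), which replaces $h$.

**Theorem 3.3** (Local regret). *Let $\theta_0$ be $s$-sparse with $\|\theta_0\|_1=1$, and suppose $\|\theta_*-\theta_0\|_1\le\epsilon$ with $\epsilon\in[1/T,1/2]$. From any initial ranking, step 4 has expected regret $\tilde O(1+\epsilon\sqrt{\kappa KT})$ over $T$ rounds. No lower bound on the slope of $f$ is needed.*

**Proof sketch of Theorem 3.3.** We assign each point $x$ a length $\ell(x)$ by which its index can be raised while changing probabilities by at most a factor of two. The score bound implies that only $O(\kappa K\gamma^2)$ arms per round have $\ell\le\gamma$.

Suppose $h$ misses the best arm, and raise that arm. If the raised arm ranks highly under $h$, the original lies in a known set holding $\tilde O(1)$ arms per round. On that set, rankings with nearby parameters select arms with nearly the same distribution, so they are cheap to compare.

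Otherwise $h$ also misses the raised arm, which is now best by a margin $\gamma\approx\ell$. A parameter net of log-size $\tilde O(\epsilon^2/\gamma^2)$ recognizes such an arm among $O(\kappa K\gamma^2)$ candidates. The product of these quantities is $\tilde O(\kappa K\epsilon^2)$ at every scale $\gamma$. Appendix D gives the proof.

**Theorem 3.4.** *Under Assumptions 2.2 and 2.3, for every $K\ge3$, RSTOR satisfies $\mathbb ER_T=\tilde O(\mathcal R+\kappa/\mu^2)$.*

### 3.5 Consequences for STOR and ESTOR

**Corollary 3.5.** *Assume (1), $s\ge2$ and $T\ge(\kappa/\mu)^4$. If either $s\ge9\log T$ or $K\le\mu^2\sqrt T/\kappa^2$, then*
$$R_T^*=\tilde\Theta\Big(\min\Big\{\big(M^2s^4KT/\mu^2\big)^{1/3},\ \big(Ms^2T^2/\mu^2\big)^{1/3}\Big\}\Big).$$

*Proof.* The displayed minimum is $\mathcal R$. The condition on $T$ gives $\kappa/\mu^2\le\mathcal R\le\min\{\sqrt{KT},T\}$. If $K\le\mu^2\sqrt T/\kappa^2$, then also $\mathcal R\le\sqrt T$. Apply Theorems 3.1, 3.2 and 3.4. ∎

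**Remark 3.6.** Fix $M$ and $\mu$ as in (1).

- For fixed $d$ and polylogarithmic $K\ge2\log T$, the minimax regret is $\tilde\Theta(T^{1/3})$.
- For $K\ge T/\kappa$, Corollary 3.5 gives $\tilde\Theta((sT)^{2/3})$, which is the guarantee of STOR.
- Since $\min\{\kappa K,T\}\le\sqrt{\kappa KT}$, we always have $\mathcal R\le\sqrt M\mu^{-2/3}\,sK^{1/6}\sqrt T$. Taking $K=T$ and $d=s=\lceil9\log T\rceil$ in Theorem 3.2 rules out any bound $\tilde O(\mathrm{poly}(s)K^a\sqrt T)$ with $a<1/6$. In particular, the $\sqrt{\log K}$ dependence that Kang et al. discuss for Gaussian arms cannot extend to their full class of densities.

## 4 Conclusion

With a floor on the average slope, the minimax regret of increasing SIBs grows like $(KT)^{1/3}$ until it reaches the explore-then-commit rate $T^{2/3}$. The bounds also match in the sparsity, the score moment and the slope.

**Limitation and Future Work:** RSTOR searches exponentially large nets and computes exact integrals under $p$. We do not know the best rate in polynomial time. We do not determine the rate for $K<2\log T$, or for fixed $s$ with $K\gg\sqrt T$. Our hard densities are mixtures and our hard functions are nearly flat on the best arms. The lower bounds therefore do not apply to Gaussian arms or to functions whose derivative is bounded below everywhere.

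# Appendix

## A Related Work and Discussion

**Single Index Bandits:** After Kang et al. (2026), the closest work is Liu et al. (2026), which extends ESTOR to matrices and tensors. Its upper bound assumes a positive average slope under every greedy distribution, whereas we assume it only under $\mathcal D$. Its lower bound scales as $\sqrt T/K$ in $K$ and $T$, over a ball of parameters. A ball contains arbitrarily short parameters, for which the normalized slope is arbitrarily small, so there is no conflict with Theorem 3.4. Dey et al. (2026) prove a $T^{2/3}$ rate for non-monotone functions. Their hard instances have a known index and an unknown function, while ours have a known increasing function and an unknown index. Ma and Cai (2025) study arm-specific rewards. Faster rates than $\sqrt T$ are known in other models with smooth contexts: logarithmic regret in the shared-link model of Arya and Ong (2026), and Bayesian regret $\tilde O(T^{1/3})$ for smoothed linear bandits (Raghavan et al., 2020).

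**Lower Bounds with Costly Information:** Arms that are informative but expensive drive the $T^{2/3}$ lower bounds for sparse linear bandits (Hao et al., 2020; Jang et al., 2022), and our bulk plays that role. Those results use fixed action sets in dimension polynomial in $T$. Hiding a good direction behind a flat part of the reward function is familiar from nonlinear bandits (Dong et al., 2021; Rajaraman et al., 2024). We combine the two ideas under a Fisher information constraint, which determines the dependence on $K$.

**Learning over Policy Classes:** Elimination with a minimax sampling distribution is due to Dudík et al. (2011), and Krishnamurthy et al. (2020) combine it with robust mean estimation. Eldowa et al. (2024) show that similar outcome distributions reduce regret. We also use chaining (see Cesa-Bianchi et al., 2017, for partial feedback), Maurey's sampling argument (Pisier, 1981), and the reduction of selection rules to priority orders from auction theory (Border, 1991). The density of a greedily selected arm appears in Lemma E.2 of Kang et al. (2026). The main new steps in our upper bound are Lemmas D.5 and D.6.

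## B Proof of Theorem 3.1

### B.1 Useful Lemmas

**Lemma B.1.** *The minimax regret over any family from Section 3.1 is at most $R_T^*$.*

*Proof.* Let $b=\lfloor s/k\rfloor$. Fisher information is convex under mixtures. Hence every coordinate of the score $S^\xi$ of $\xi$ has second moment at most
$$\frac{\pi^2}{\alpha^2}+q\cdot\frac{\pi^2}{\alpha^2q}\le\frac{Mb^2}2.$$

We spread each coordinate $\xi_i$ over a block of $b$ coordinates. Take fresh i.i.d. variables $G_{ij}\sim\varphi$, $j\in[b]$, with block means $\bar G_i$, and set
$$t_i=\xi_i-\bar G_i/4,\qquad X_{ij}=t_i+G_{ij}/4.$$
Fill the other $d-kb$ coordinates with independent draws from $\varphi$. Since $|\xi_i|\le1/2$, we have $\|X\|_\infty\le1$.

The map $(\xi,(G_{ij}))\mapsto((X_{ij}),t)$ is a linear bijection, and $\xi_i$ is the mean $\bar X_i$ of block $i$. The joint density of the blocks and $t$ is therefore proportional to
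$$p_\xi(\bar x)\prod_{i,j}\varphi\big(4(x_{ij}-t_i)\big).$$
It is $C^1$ with compact support, and so is its marginal in $x$. Its score in $x_{ij}$ is $S_i^\xi/b+4S^\varphi(G_{ij})$. The two terms are independent and centered, so the second moment is at most $M/2+16\pi^2\le M$. The score of $X$ is the conditional expectation of this score given $X$. Assumption 2.2 follows.

Let $\vartheta=(1,\epsilon v/r)$ and $c=\|\vartheta\|_1\in[1,2]$. Give $\theta_*$ the value $\vartheta_i/(cb)$ throughout block $i$ and zero elsewhere, and put $f(z)=F(cz)$. Then $f(X^\top\theta_*)=F(z_v(\xi))$ and $\mu_*\ge(1-q)2\mu\ge\mu$. The rest of Assumption 2.3 is immediate.

Finally, a learner that sees $\xi$ can generate $X$ itself and run any learner for the $d$-dimensional problem. ∎

Fix a learner. Let $P_v$ be the law of the interaction in instance $v$, and let $R(v)$ be its expected regret.

**Lemma B.2.** *Suppose $Kq\ge\log T$. Then either $R(0)\ge2^{-14}(\mu\alpha\epsilon)^{-2}$, or for all $v\in\mathcal V$,*
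$$\mathrm{KL}(P_0\|P_v)\le2^{-8}+\tfrac12\,\mathbb E_0\sum_{\text{top arms }\xi\text{ played}}\big(F(z_v(\xi))-F(z_0(\xi))\big)^2.\tag{2}$$

*Proof.* All instances share the arm distribution. By the chain rule, the divergence is half the expected sum of squared differences between the mean rewards of the played arms. For a bulk arm that difference is at most $2\mu\alpha\epsilon$.

The expected number of rounds without a top arm is at most $Te^{-Kq}\le1$. In every other round, a bulk pull costs at least $1/16$. So the expected number of bulk pulls under $P_0$ is at most $16R(0)+1$. Their contribution is at most $2(\mu\alpha\epsilon)^2(16R(0)+1)$. If the first alternative fails, this is at most $2^{-8}$, because $\mu\alpha\epsilon\le2^{-10}$. ∎

**Lemma B.3.** *Let $\alpha=\alpha_k$ with $k\le9\log T$, and set*
$$U=\min\Big\{T,\ \frac1\alpha\sqrt{\frac{KT}{\log T}}\Big\},\qquad\epsilon=\min\big\{\tfrac14,\ (\mu^2\alpha^2U)^{-1/3}\big\}.$$
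*Then $\epsilon\ge T^{-1/2}$ and*
$$(\mu\alpha\epsilon)^{-2}\ge\epsilon U\gtrsim\min\{\mathcal R,\sqrt{KT},T\}/\log^2T.$$

*Proof.* The first two inequalities follow from $U\le T$ and $\epsilon^3\mu^2\alpha^2U\le1$. For the last, note that $\epsilon U=\min\{U/4,(U^2/(\mu\alpha)^2)^{1/3}\}$ and $U\ge\min\{T,\sqrt{KT}\}/\sqrt{\log T}$. Since $\alpha^{-2}\gtrsim\kappa/\log^2T$, we also have $U^2/(\mu\alpha)^2\gtrsim\mathcal R^3/\log^5T$. ∎

### B.2 Proof of Theorem 3.1

We show that for every $\alpha\in[\alpha_2,1/64]$ and $\epsilon\in[T^{-1/2},1/4]$,
$$R_T^*\gtrsim\min\Big\{(\mu\alpha\epsilon)^{-2},\ \frac\epsilon\alpha\sqrt{\frac{KT}{\log T}},\ \sqrt T\Big\}.\tag{3}$$
Lemma B.3 with $k=2$ then gives the theorem.

Take $k=2$, $\mathcal V=\{\pm1\}$ and $q=(\log T)/K$, and write $\omega=\alpha\sqrt q$. On $[1/8,\infty)$ let $F$ have constant slope $a=1/(8\epsilon\sqrt T)\le1/8$. By Lemma B.2 we may assume (2). Each difference in that sum is at most $a\epsilon/2$, so $\mathrm{KL}(P_0\|P_\pm)\le2^{-7}$. Pinsker's inequality gives $\mathrm{TV}(P_+,P_-)\le1/8$.

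For a given arm set, let $Y\ge0$ be the minimum over its arms of the sum of their regrets in instances $+1$ and $-1$. The arm set is independent of the past, so
$$R(+1)+R(-1)\ge\big(1-\mathrm{TV}(P_+,P_-)\big)\,T\,\mathbb EY.\tag{4}$$

With probability at least $1/2$ there are at least two top arms. Condition on their number. Then
$$Y=a\big(\max z_++\max z_--2\max\xi_0\big),$$
where the maxima are over top arms. Consider the two top arms with the largest $\xi_0$, and let $\zeta$ be the gap between their values of $\xi_0$. Independently of $\zeta$, they have opposite types with probability $1/2$. Their values of $\xi'$ then differ by at least $1/2-2\alpha\ge3/8$. Using one of them in each of the first two maxima gives $Y\ge a(3\epsilon/8-\zeta)$.

The second largest value of $G_0$ among the top arms is nonnegative with probability at least $1/4$. Given that it equals $g\ge0$, the excess of the largest value over $g$ has a decreasing density on $[0,1-g]$. That excess is thus at most $u$ with probability at least $\min\{1,u\}$. Hence
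$$\mathbb P(\zeta\le\epsilon/8)\ge\tfrac14\min\{1,\epsilon/(8\omega)\}.$$
It follows that $\mathbb EY\gtrsim a\epsilon\min\{1,\epsilon/\omega\}$. Substituting into (4) and applying Lemma B.1 proves (3). ∎

## C Proof of Theorem 3.2

Let $r=\lceil8\log T\rceil$ and $k=r+1$, so $k\le9\log T\le s$. Take $\alpha=\alpha_k\ge\alpha_2$, and take $U$ and $\epsilon$ from Lemma B.3. It suffices to show $R_T^*\gtrsim\min\{\epsilon U,\sqrt{KT}\}$.

If $\epsilon\le64\alpha\sqrt{(\log T)/K}$, then $\epsilon U\le64\sqrt T$ and (3) gives the claim. Otherwise set
$$q=\min\Big\{\frac12,\Big(\frac\epsilon{64\alpha}\Big)^2\Big\},\qquad N=\lfloor\min\{Kq,T\}\rfloor,\qquad\Delta=\frac1{64}\min\Big\{\epsilon,\sqrt{\frac NT}\Big\}.$$
Then $Kq\ge\log T$, $N\ge8$ and $\alpha\sqrt q\le\epsilon/64$.

Choose $N$ types with pairwise inner products at most $r/2$. A greedy choice succeeds, since by Hoeffding's inequality each chosen vector excludes a fraction at most $e^{-r/8}\le1/T$ of the cube.

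A top arm of type $v$ has $z_v\ge1/4+7\epsilon/32$. Every other top arm has $z_v\le1/4+5\epsilon/32$, and all top arms have $z_0\le1/4+5\epsilon/32$. On $[1/8,\infty)$, let $F$ rise by $\Delta$ between these two thresholds and be constant on either side. The thresholds are $\epsilon/16$ apart and $\Delta\le\epsilon/64$, so this is possible with $F\in C^1$ and $F'\le1/2$.

By Lemmas B.2 and B.3 we may assume (2). Let $T_v$ count the pulls of top arms of type $v$, and choose $v$ with $\mathbb E_0T_v\le T/N$. Then
$$\mathrm{KL}(P_0\|P_v)\le2^{-8}+\frac{\Delta^2T}{2N}\le2^{-7}.$$
Pinsker's inequality gives $\mathbb E_vT_v\le T/8+T/16$.

Each round offers type $v$ with probability at least $1-e^{-Kq/N}\ge1-1/e$, and passing it over costs at least $\Delta$. Therefore
$$R(v)\ge\Big(1-\frac1e-\frac3{16}\Big)\Delta T\gtrsim\min\Big\{\epsilon T,\ \frac\epsilon\alpha\sqrt{KT},\ \sqrt{KT}\Big\}\ge\min\{\epsilon U,\sqrt{KT}\}.$$
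Lemma B.1 completes the proof. ∎

## D Details and Theory of RSTOR

### D.1 Details of RSTOR

We work under the hypotheses of Theorem 3.3. Put
$$\Theta=\{\theta:\|\theta-\theta_0\|_1\le\epsilon\},\qquad A=\kappa K\epsilon^2,\qquad\gamma_j=2^{-j}\epsilon,$$
$$\delta=(KT)^{-6},\qquad\Lambda=\log(1/\delta),\qquad\Gamma=4\Lambda+576,$$
$$J=\lceil\log_2T\rceil,\qquad J_0=\max\{0,\lfloor\log_4A\rfloor\}.$$
Let $\nu=K\mathcal D$, so $\nu(E)$ is the expected number of offered arms in $E$. Write $f_*(x)=f(x^\top\theta_*)$. A *policy* selects one arm from each arm set, and $\mathrm{Reg}(\pi)$ is its expected regret in one round.

**Rankings.** Formally, a ranking is a measurable function $h$ such that $h(X)$ has no atoms. It plays the arm with the smallest value. Set $u_h(x)=\nu\{h<h(x)\}$. Then $u_h(X)$ is uniform on $[0,K]$, and the played arm has density
$$g_h=(1-u_h/K)^{K-1}$$
with respect to $\nu$. The *head* of $h$ is $H(h)=\{u_h\le\Lambda\}$. It satisfies $\nu(H(h))\le\Lambda$, and it contains an offered arm with probability at least $1-\delta$. Every point of the head precedes every point outside it. For the greedy ranking $x\mapsto-x^\top\theta$ we write $u_\theta$ and $H(\theta)$.

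**Raising an arm.** Let $e=\mathrm{sign}(\theta_0)\in\{0,\pm1\}^d$. Then $e^\top\theta_0=1$, $\|e\|_1\le s$, and $e^\top\theta\ge1/2$ on $\Theta$. Write $x=w+ze$ with $z=x^\top\theta_0$. Let $p_w$ be the conditional density of $z$ given $w$, and let $I(w)$ be its Fisher information. Define
$$\beta(x)=\int_z^\infty p_w,\qquad\ell(x)=\tfrac13\sqrt{\beta(x)/I(w)}.$$
Let $\sigma(x)$ be the lowest point on the line $w+\mathbb Re$ at which $\beta$ equals $\beta(x)/2$. These objects are defined $\mathcal D$-almost everywhere.

**Coarse improvements.** Let $\Theta_j\subset\Theta$ be the nets of Lemma D.2. For $1\le j\le J_0$, the class $\Pi_j(h)$ has one policy for each $\theta\in\Theta_j$. If some offered arm $x$ has $\ell(x)\le8\gamma_j$ and its score $x^\top\theta$ exceeds all others by more than $2\gamma_j$, the policy plays $x$. Otherwise it follows $h$.

**Fine improvements.** Define the *core*
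$$C=H(h)\cup\sigma^{-1}(H(h))\cup H(\theta_0)\cup\{\ell\le4\gamma_{J_0}\},$$
and let $\bar u(x)=\nu(C\cap\{h<h(x)\})$. Lemma D.1 gives $\nu(C)\le4\Lambda+144A4^{-J_0}\le\Gamma$. For $\theta\in\Theta$ set
$$h_\theta=\begin{cases}\min\{u_\theta,\ \Lambda+\bar u\}&\text{on }C,\\ \Lambda+\Gamma+1+u_h&\text{off }C.\end{cases}$$
Under $\nu$ restricted to $C$, both $u_\theta$ and $\bar u$ have Lebesgue density at most one. Thus $h_\theta$ has density at most two there, and it is a ranking. Let $\Pi_0(h)=\{h_\theta:\theta\in\Theta_J\}$.

### D.2 Useful Lemmas

**Lemma D.1.** *For every $\theta\in\Theta$:*

1. *$\nu\{\ell\le t\}\le9\kappa Kt^2$ for all $t>0$.*
2. *The law of $\sigma(X)$ is at most $2\mathcal D$, and $\sigma(x)^\top\theta\ge x^\top\theta+\ell(\sigma(x))$ almost everywhere.*
3. *The function $t\mapsto\sqrt{\mathbb P(X^\top\theta>t)}$ is $\sqrt\kappa$-Lipschitz.*

*Proof.* The density $p_w(z)$ is proportional to $p(w+ze)$. By Minkowski's inequality,
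$$\mathbb EI(w)=\mathbb E(e^\top S(X))^2\le Ms^2=\kappa.$$
Cauchy–Schwarz gives $p_w(z)=-\int_z^\infty p_w'\le\sqrt{I(w)\beta(x)}$. Hence $\sqrt\beta$ is $\tfrac12\sqrt{I(w)}$-Lipschitz in $z$.

Given $w$, the variable $\beta(X)$ is uniform on $[0,1]$. So $\mathbb P(\ell\le t\mid w)\le9I(w)t^2$, which proves part 1.

The same uniformity shows that $\sigma(X)$ has the law of $X$ conditioned on $\beta(X)\le1/2$. By the Lipschitz bound, $\sigma$ increases $z$ by at least
$$2(\sqrt2-1)\sqrt{\beta(\sigma(x))/I(w)}\ge2\ell(\sigma(x)).$$
Since $e^\top\theta\ge1/2$, part 2 follows.

For part 3, $\sqrt{\mathbb P(X^\top\theta>t)}$ is the $L_2$ norm, over $w$, of $\sqrt\beta$ evaluated at $z=(t-w^\top\theta)/(e^\top\theta)$. For each $w$ this is $\sqrt{I(w)}$-Lipschitz in $t$. Apply the triangle inequality in $L_2$. ∎

If $\|v\|_\infty=1$, the inequality $p_w\le\sqrt{I(w)}$ along a coordinate with $|v_j|=1$ bounds the density of $X^\top v$ by $\sqrt M$. This gives Assumption 3.3 of Kang et al. (2026), which bounds the second moment of that density.

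**Lemma D.2.** *There are finite sets $\Theta_j\subset\Theta$, with $\Theta_0=\{\theta_0\}$ and $\log|\Theta_j|=\tilde O(4^j)$, such that every $\theta\in\Theta$ has some $\theta^{(j)}\in\Theta_j$ with*
$$\mathbb P\big(|X^\top(\theta-\theta^{(j)})|>\gamma_j\big)\le\delta.$$

*Proof.* The case $j=0$ is Hölder's inequality. For $j\ge1$, let $N_j=\lceil2\cdot4^j\log(2/\delta)\rceil$. Let $\Theta_j$ consist of all averages of $N_j$ vertices of $\Theta$, so $|\Theta_j|\le(2d)^{N_j}$. Write $\theta$ as the mean of a random vertex and average $N_j$ independent copies. For each $x\in[-1,1]^d$, Hoeffding's inequality bounds the probability of an error above $\gamma_j$ by $\delta$. By Fubini's theorem, some realization has the required property. ∎

**Lemma D.3** (Elimination). *Let $\Pi$ be a finite family of policies. Suppose that playing $\pi$ produces an observed outcome that determines the played arm and has a known density $g_\pi\in[0,1]$ with respect to a common measure. Suppose the densities agree outside a set $E$ of measure at most $\Gamma'$.*

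*Let $\mathcal P_0,\dots,\mathcal P_{J'}$, with $J'\le J$, be partitions of $\Pi$, the first trivial and the last into singletons. For $j<J'$, suppose any two policies in one cell of $\mathcal P_j$ satisfy $|\sqrt{g_\pi}-\sqrt{g_{\pi'}}|\le\lambda_j$ outside a set of measure at most $2K\delta$. Put*
$$W=\sqrt{\Gamma'}\sum_{j=1}^{J'}\lambda_{j-1}\sqrt{\log(2|\mathcal P_j|/\delta)}.$$
*For every $m\le T$, some procedure plays $m$ rounds and returns $\hat\pi\in\Pi$ such that both its expected average regret and $\mathbb E\,\mathrm{Reg}(\hat\pi)$ are at most*
$$\min_\Pi\mathrm{Reg}+O(W/\sqrt m+1/m).$$

*Proof.* Use epochs of lengths $1,2,4,\dots$ and maintain a set $\Pi'$ of survivors, initially $\Pi$.

*Chains.* In each epoch, choose a surviving representative of every cell that meets $\Pi'$. For $\pi\in\Pi'$, set $\pi_{J'}=\pi$ and let $\pi_{j-1}$ represent the $\mathcal P_{j-1}$-cell of $\pi_j$. All chains end at the same $\pi_0$, and there are at most $|\mathcal P_j|$ links $(\pi_j,\pi_{j-1})$ at level $j$. For such a link, with densities $g$ and $g'$, define
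$$\psi=\frac{g-g'}{\lambda_{j-1}}\,\mathbf 1\big\{|\sqrt g-\sqrt{g'}|\le\lambda_{j-1}\big\}.$$
Then $\psi^2\le2(g+g')\mathbf 1_E$. Also, $\lambda_{j-1}\int f_*\psi$ is within $2K\delta$ of the difference between the two expected rewards.

*Sampling.* Consider mixtures $\bar g$ of surviving densities with all weights at least $1/(2|\Pi'|)$. Given any distribution over links, mix the uniform survivor equally with a random endpoint of a random link. This gives $\bar g\ge\mathbb E(g+g')/4$, and hence $\mathbb E\int\psi^2/\bar g\le8\Gamma'$, with $0/0=0$. The integrals are convex and continuous on this compact set of weights. By the minimax theorem, one mixture satisfies $\int\psi^2/\bar g\le8\Gamma'$ for all links. Play it throughout the epoch.

*Estimation.* Evaluated at the outcome, $y\psi/\bar g$ has mean $\int f_*\psi$ and second moment at most $16\Gamma'$. In an epoch of length $n'$, average these values after clipping at $\pm\tau$, where
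$$\tau=\sqrt{16\Gamma'n'/L_j},\qquad L_j=\log(2|\mathcal P_j|/\delta).$$
The bias is at most $16\Gamma'/\tau$. By Bernstein's inequality, the total error is at most $16\sqrt{\Gamma'L_j/n'}$ except with probability $\delta/|\mathcal P_j|$.

Multiply by $\lambda_{j-1}$ and sum along chains. With probability at least $1-J\delta$, every survivor's expected reward relative to $\pi_0$ is estimated within
$$\chi=16W/\sqrt{n'}+2JK\delta.$$
Discard the policies whose estimate is more than $2\chi$ below the largest. If no estimate ever fails, the best policy survives, and all survivors are within $4\chi$ of it.

Return any survivor. The last complete epoch has length at least $m/4$, which bounds $\mathrm{Reg}(\hat\pi)$. Summing over epochs bounds the total excess regret by $O(W\sqrt m+1)$. Failures add only $O(1)$ to its expectation, and $O(1/m)$ to $\mathbb E\,\mathrm{Reg}(\hat\pi)$. ∎

**Lemma D.4** (Conversion). *Given a policy $\pi$ and the density $p$, one can draw a random ranking $h$ with $\mathbb E\,\mathrm{Reg}(h)\le\mathrm{Reg}(\pi)+1/T$.*

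*Proof.* Partition $[-1,1]^d$ into finitely many cells of $\ell_\infty$-diameter at most $1/T$. Each ordering of the cells defines a ranking, with the first coordinate deciding within a cell. Associate with each policy its vector of probabilities of playing in each cell.

For any real weights on the cells, ordering by decreasing weight maximizes the expected weight of the played cell over all policies. By separation, the vector of $\pi$ is a convex combination of the vectors of the orderings. Draw an ordering according to this combination. The claim follows because $f_*$ varies by at most $1/T$ on each cell. ∎

**Lemma D.5** (Stability). *Let $0\le j\le J$ and $\theta,\theta'\in\Theta$. Suppose $|x^\top(\theta-\theta')|\le2\gamma_j$ outside a set $Z$ with $\mathcal D(Z)\le2\delta$. Then $g_{h_\theta}=g_{h_{\theta'}}$ off $C$, and off $Z$,*
$$\big|\sqrt{g_{h_\theta}}-\sqrt{g_{h_{\theta'}}}\big|\le\lambda_j:=21\cdot2^{-j}\sqrt{(\Lambda+\Gamma)A}.$$

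*Proof.* Both rankings put all of $C$ first and order its complement identically. This proves the first claim.

For $x\notin Z$,
$$\mathbb P(X^\top\theta>x^\top\theta)\le\mathbb P(X^\top\theta'>x^\top\theta'-4\gamma_j)+2\delta,$$
and the same holds with $\theta$ and $\theta'$ exchanged. Since $\gamma_j\ge1/(2T^2)$, we have $K\delta\le\sqrt{2K\delta}\le2^{-j}\sqrt A$. Lemma D.1(3) now gives
$$\big|\sqrt{u_\theta(x)}-\sqrt{u_{\theta'}(x)}\big|\le4\gamma_j\sqrt{\kappa K}+\sqrt{2K\delta}\le5\cdot2^{-j}\sqrt A.$$

The map $\rho\mapsto\min\{\rho^2,c\}$ is $2\sqrt c$-Lipschitz. Thus on $C\setminus Z$,
$$|h_\theta-h_{\theta'}|\le\Delta_j:=10\cdot2^{-j}\sqrt{(\Lambda+\Gamma)A}.$$
Since $h_{\theta'}$ has density at most two on $C$, every $x\in C\setminus Z$ satisfies
$$u_{h_\theta}(x)\le\nu\big(C\cap\{h_{\theta'}<h_{\theta'}(x)+2\Delta_j\}\big)+2K\delta\le u_{h_{\theta'}}(x)+4\Delta_j+2K\delta.$$
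The same holds with $\theta$ and $\theta'$ exchanged. Finally, $u\mapsto(1-u/K)^{(K-1)/2}$ is $\tfrac12$-Lipschitz on $[0,K]$ because $K\ge3$. ∎

**Lemma D.6** (Progress). *For every ranking $h$ there are $a_0,\dots,a_{J_0}\ge0$ such that*
$$\mathrm{Reg}(h)\le3\sum_{j=0}^{J_0}a_j+6\delta,\qquad\min_{\Pi_j(h)}\mathrm{Reg}\le\mathrm{Reg}(h)-a_j+\tilde O\Big(\frac{1+\sqrt A}T\Big).$$

*Proof.* Let $X_*$ be the offered arm with the largest true index, and let $X_h$ be the arm that $h$ plays. Put $D=f_*(X_*)-f_*(X_h)\in[0,2]$. Let $\mathsf I$ be the event that the index of $X_*$ exceeds every other offered index by at least $\ell(X_*)$. Define
$$a_0=\mathbb E[D;\,X_*\in C],\qquad a_j=\mathbb E[D;\,\mathsf I,\ 4\gamma_j<\ell(X_*)\le8\gamma_j]\quad(j\ge1).$$

**Step 1** (decomposing the regret). Let $H=H(h)$. Let $\mathsf E_a$ be the event that arm $a$ is $X_*$, that it lies outside $C$, and that some offered arm lies in $H$.

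On $\mathsf E_a$, replace $X_a$ by $\sigma(X_a)$. Neither point lies in $H$, so $h$ plays the same arm as before. By Lemma D.1(2), arm $a$ is still $X_*$ and now satisfies $\mathsf I$. Since $f$ is nondecreasing, $D$ does not decrease. The replacement maps $\mathcal D^K$ to a law bounded by $2\mathcal D^K$. Therefore
$$\mathbb E[D;\mathsf E_a]\le2\,\mathbb E[D;\,\mathsf I,\ X_*=X_a].$$
Summing over $a$ gives $\mathrm{Reg}(h)\le a_0+2\,\mathbb E[D;\mathsf I]+2\delta$.

Now split $\mathsf I$ according to $\ell(X_*)$.

- If $\ell(X_*)\le4\gamma_{J_0}$, then $X_*\in C$.
- If $\ell(X_*)>4\epsilon$, then $X_*$ also maximizes $x^\top\theta_0$. It thus lies in $H(\theta_0)\subset C$, except on an event of probability at most $\delta$.
- The remaining values are covered by $a_1,\dots,a_{J_0}$.

Hence $\mathbb E[D;\mathsf I]\le\sum_{j=0}^{J_0}a_j+2\delta$, which proves the first inequality.

**Step 2** (coarse improvements). Take $j\ge1$ and the policy in $\Pi_j(h)$ with parameter $\theta_*^{(j)}$. With probability at least $1-K\delta$, all offered scores are within $\gamma_j$ of the true indices. On this event the policy departs from $h$ only to play $X_*$. It does play $X_*$ whenever the event defining $a_j$ also holds. Its regret is therefore at most $\mathrm{Reg}(h)-a_j+2K\delta$.

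**Step 3** (fine improvements). With probability at least $1-2\delta$, we have $X_h\in H\subset C$ and $u_{\theta_*}(X_*)\le\Lambda$. On this event, $h_{\theta_*}$ plays an arm that minimizes either $u_{\theta_*}$ or $\bar u$ among the offered arms in $C$. Almost surely this is the best offered arm in $C$ or is $X_h$, so it is at least as good as $X_h$. If also $X_*\in C$, it plays $X_*$. Hence
$$\mathrm{Reg}(h_{\theta_*})\le\mathrm{Reg}(h)-a_0+4\delta.$$
By Lemma D.5, replacing $\theta_*$ with $\theta_*^{(J)}$ changes the regret by at most $2\lambda_J\Gamma+2K\delta=\tilde O((1+\sqrt A)/T)$. ∎

### D.3 Proof of Theorem 3.3

We first check that Lemma D.3 applies to every class with $W=\tilde O(\sqrt A)$.

For $\Pi_0(h)$, the outcome is the played arm, the measure is $\nu$, and $E=C$. For $j<J$, group the parameters by their approximations $\theta^{(j)}$. At level $J$, use singletons. Lemma D.5 gives $\lambda_j=\tilde O(2^{-j}\sqrt A)$, and Lemma D.2 gives $\log|\mathcal P_j|=\tilde O(4^j)$. Each of the $J$ levels contributes $\tilde O(\sqrt A)$ to $W$.

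For $\Pi_j(h)$ with $j\ge1$, the outcome is the arm set together with the chosen position. The measure is $\mathcal D^K$ times counting measure, so the densities are indicators. Every policy plays either $X_h$ or an arm with $\ell\le8\gamma_j$. By Lemma D.1(1) and $4^j\le A$, we may take
$$\Gamma'=1+576A4^{-j}\le577A4^{-j}.$$
With $J'=1$ and $\lambda_0=1$, Lemma D.2 again gives $W=\tilde O(\sqrt A)$.

Write $J_1=J_0+1$ and $\varepsilon_m=B(\sqrt{A/m}+1/m)$, for a sufficiently large $B=\tilde O(1)$ with $B\ge2$. Consider one call of length $m\le T$, and let $\rho$ be the expected regret of the ranking before it. By Lemmas D.3, D.4 and D.6, the call costs at most $m(\rho+\varepsilon_m)$ in expectation. Because $j$ is uniform, the next ranking has expected regret at most
$$\Big(1-\frac1{3J_1}\Big)\rho+\varepsilon_m.\tag{5}$$

We claim that $\rho\le9J_1\varepsilon_m$ before every call of length $m$. This holds initially, since $\rho\le2$, and (5) preserves it while $m$ is fixed. After $6J_1$ calls of length $m$,
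$$\rho\le(9e^{-2}+3)J_1\varepsilon_m\le9J_1\varepsilon_{2m},$$
because $\varepsilon_m\le2\varepsilon_{2m}$. The claim follows by induction.

Only lengths $m\le T$ are reached, and stopping a call early cannot increase regret. The expected regret is thus at most
$$\sum_{m=2^i\le T}6J_1\cdot m\cdot10J_1\varepsilon_m=\tilde O\big(1+\sqrt{AT}\big).\qquad∎$$

### D.4 Proof of Theorem 3.4

If $n\ge T$, the regret is at most $2n$ and we are done. Otherwise $1/T\le\epsilon\le1/2$.

We use Theorem 3.7 of Kang et al. (2026) with failure probability $1/T$. In our normalization, it states that their truncated, $\ell_1$-penalized Stein estimator from $n$ i.i.d. samples satisfies
$$\|\hat\theta-\mu_*\theta_*\|_1\le33s\sqrt{2M\log(2dT)/n}$$
with probability at least $1-1/T$. Normalizing multiplies the error by at most $2/\mu$. Passing to the nearest $s$-sparse unit vector multiplies it by at most two. Thus $\|\theta_0-\theta_*\|_1\le\epsilon$ on this event. Exploration and the failure event together cost at most $2n+2$ in expectation.

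If $\kappa K>T$, greedy play with $\theta_0$ loses at most $2\epsilon$ per round. If $\kappa K\le T$, Theorem 3.3 applies. In either case the remaining regret is
$$\tilde O\Big(1+\epsilon\sqrt{T\min\{\kappa K,T\}}\Big)=\tilde O\Big(1+\sqrt{\mathcal R^3/n}\Big)=\tilde O(\mathcal R),$$
since $n\ge\mathcal R\ge1$. Finally, $n=\tilde O(\mathcal R+\kappa/\mu^2)$. ∎
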